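# How Long Does It Take Strategic Agents to Lead?

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who retrains a classifier quickly hands the role of Stackelberg leader to the strategic agents. Zrnic, Mazumdar, Sastry and Jordan proved that no-regret agents then reach their own Stackelberg equilibrium in the limit, and that in logistic regression both players weakly prefer this outcome. We determine how fast it can be reached in their logistic game. For well-conditioned populations with $d\ge3$ features, the agents' minimax average regret after $T$ epochs is $\Theta(T^{-1/(d-1)})$, even when retraining is exact and the agents see the whole retrained model. Gaussian training error of size $\tau^{-1/2}$ adds a term $(\tau T)^{-1/(d+1)}$, which is tight up to a logarithm. We also construct populations with $O(d)$ types in which leading multiplies the agents' payoff by an arbitrarily large constant, yet every strategy needs $\Omega(2^d)$ epochs to obtain even a small fraction of that payoff.

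## 1 Introduction

People who are scored by a predictive model have reason to change the features it reads. If the model is retrained often, they also have reason to consider what it will learn from those changes. Loan applicants who all inflate one feature, for instance, may only teach the lender to ignore it.

Strategic classification traditionally lets the decision-maker move first [11]. Zrnic, Mazumdar, Sastry and Jordan [18] observed that the order of play depends on who adapts faster. Against a *reactive* decision-maker, who retrains between any two moves of the population, the agents are the leader. They also showed that in linear and logistic regression neither player loses from this reversal, and both can gain.

Their two convergence results differ in strength. A leading decision-maker with convex Stackelberg risk attains average regret $O(\sqrt d\,T^{-1/4})$ [18, Theorem 3.1]. For leading agents there is only a limit [18, Theorem 3.6], obtained by sending first the epoch length $\tau$ and then the number of epochs $T$ to infinity. It assumes that the agents have no regret, which generic Lipschitz bandit strategies guarantee after a time exponential in $d$.

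One might expect much better in the examples where role reversal is known to help. There the agents' utility is linear and known to them, the decision-maker solves a smooth convex problem, and each epoch reveals an entire model. Indeed, in the linear regression example of [18], one epoch with exact retraining reveals the agents' equilibrium. We show that logistic regression admits no such improvement: it is almost as hard as a general Lipschitz bandit problem.

### 1.1 Our contribution

Our first result replaces the double limit by the optimal rate. We model an epoch of length $\tau$ as producing the best response up to Gaussian error of size $\tau^{-1/2}$, and we allow $\tau=\infty$.

**Theorem 1.1 (Informal).** *In the logistic regression game with $d\ge3$ features, the agents' minimax average regret over well-conditioned populations is of order*
$$T^{-1/(d-1)}+(\tau T)^{-1/(d+1)},$$
*up to a logarithmic factor in the second term.*

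Thus average regret $\epsilon$ takes order $\epsilon^{-(d-1)}$ epochs even against an infinitely fast decision-maker. Up to a logarithm, retraining faster than $\tau=T^{2/(d-1)}$ does not improve the rate.

The difficulty in the lower bound is that every individual affects the logistic loss of every nonzero model. A small change in the population therefore normally shows up in each exact best response. We use changes that leave the one-dimensional projections of the data *exactly* the same outside a narrow cone of directions. The agents cannot detect such a change until they steer the model into that cone.

Theorem 1.1 fixes $d$ and concerns small regret. Our second result shows that in high dimension nearly all of the benefit of leading can be out of reach.

**Theorem 1.2 (Informal).** *Fix $\epsilon>0$ and let $\tau\le 2^{\mathrm{poly}(d)}$. There are populations with $O(d)$ types, and with feature norms and condition numbers polynomial in $d$, in which the agents earn at least $2/5$ at their own equilibrium and at most $\epsilon$ at the decision-maker's. Every strategy needs $\Omega(2^d)$ epochs to find an action that earns more than $\epsilon$.*

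### 1.2 Related work

Positive results on learning in strategic classification often let the decision-maker lead and exploit convexity [5, 18], using derivative-free methods such as [7]. Without convexity, Maheshwari et al. [14] obtain polynomial rates to stationary points of the leader's objective. Our bounds concern the global value, which is the benchmark in [18].

The closest lower bound is due to Zhao, Zhu, Jiao and Jordan [17]. For cooperative linear Stackelberg games with noisy rewards, they prove cumulative regret bounds $\Omega(T^{(d-4)/(d-2)})$ and $O(T^{(d+1)/(d+2)})$. Their hard instance has a reward designed to reduce to a ReLU bandit [6]. Exponential lower bounds are also known for finite games [16] and against followers who forget slowly [1, 3]. These results choose the players' payoffs, so they do not apply to the game of [18]. Here both loss functions are prescribed and only the data distribution may vary. We obtain the exact cumulative rate $T^{(d-2)/(d-1)}$ with no noise at all.

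Algorithmic collective action [8, 10] and data poisoning [13] study which models a group can induce. From [10, 13] we take the device of fixing a target model and solving the learner's first-order condition for the action that induces it. Pairing that condition with the model itself to obtain a scalar identity appears in [13].

Several other tools have earlier sources. Fourier constructions of distinct distributions that share many projections are classical [2], and hidden directions are central to statistical query lower bounds [4]. Our local perturbation of a zonoid uses the cosine transform [9] and is in the spirit of [15]. The hidden type in Theorem 1.2 plays the role of the hidden neuron in [6]. Our upper bound adapts the discretization methods of Lipschitz bandits [12].

### 1.3 Organization

Section 2 specifies the game and the agents' feedback. Section 3 gives the minimax rate, and Section 4 gives the high-dimensional example. Section 5 discusses limitations. The proofs are in the Appendix.

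## 2 Model

### 2.1 Basic concepts and notation

We use the game of [18, Section 4.2]. Write $\phi(t)=\log(1+e^t)$ and $\sigma=\phi'$, and let $\|\cdot\|$ be the Euclidean or operator norm.

A *population* is a distribution of $(x,y)\in\mathbb R^d\times\{0,1\}$. The agents with $y=0$ shift their features by a common vector $\mu$ with $\|\mu\|\le B$. The decision-maker chooses $\theta\in\mathbb R^d$. Define
$$F(\theta,s)=\mathbb E\big[y\,\phi(-x^\top\theta)+(1-y)\,\phi(x^\top\theta+s)\big].$$
The decision-maker's loss is $L(\mu,\theta)=F(\theta,\mu^\top\theta)$, and the agents' loss is $R(\mu,\theta)=-\mu^\top\theta$. Dividing $x$ and $\mu$ by $B$ and multiplying $\theta$ by $B$ changes neither loss. We therefore take the action set $\mathcal M$ to be the unit ball.

Let $\theta_{\rm BR}(\mu)$ minimize $L(\mu,\cdot)$. The payoff of leading agents is the negative of their Stackelberg risk:
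$$U(\mu)=\mu^\top\theta_{\rm BR}(\mu),\qquad U_{\max}=\max_{\mathcal M}U.$$
Only the value $U_{\max}$ matters below, so we do not require a unique maximizer. The decision-maker's equilibrium $\theta_{\rm SE}$ minimizes the convex function $F(\theta,\|\theta\|)$. At that equilibrium the agents earn $\|\theta_{\rm SE}\|$.

For $K\ge1$, call a population with finite second moments *$K$-regular* if the following hold.

- **(R1)** $\mathbb E\|x\|\le K$, and $\|\nabla^2F(\theta,s)\|\le K(1+1/\|\theta\|)$ for all $\theta\neq0$ and all $s$.
- **(R2)** For every $\mu\in\mathcal M$ the best response exists, $K^{-1}\le\|\theta_{\rm BR}(\mu)\|\le K$, and $\nabla_\theta^2L(\mu,\theta_{\rm BR}(\mu))\succeq K^{-1}I$.

These conditions exclude hardness caused by an unstable learner. At a best response, the derivative of $\nabla_\theta L=F_\theta+F_s\mu$ with respect to $\mu$ has norm at most $2K^2$. By the implicit function theorem, $\theta_{\rm BR}$ is then $2K^3$-Lipschitz. Hence both Stackelberg risks are Lipschitz, as [18, Theorem 3.6] requires.

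### 2.2 Agents facing a reactive decision-maker

As in [18], the agents do not know the function $L$. In epoch $t$ they choose $\mu_t\in\mathcal M$ and observe the retrained model
$$\theta_t=\theta_{\rm BR}(\mu_t)+\tau^{-1/2}\nu_t,$$
where the $\nu_t$ are independent standard Gaussian vectors and $\tau\in[1,\infty]$. The case $\tau=\infty$ is the inner limit in [18]. Finite $\tau$ is our idealization of the error left by $\tau$ stochastic gradient steps.

A *strategy* is any measurable, possibly randomized, rule for choosing $\mu_t$ from the past. It may depend on $d,K,T,\tau$ and use unlimited computation. Its average regret is
$$\mathrm{Reg}_T=U_{\max}-\frac1T\sum_{t=1}^T\mathbb E\,U(\mu_t).$$
This is the first of the two quantities shown to vanish in [18, Theorem 3.6].

## 3 Learning dynamics

### 3.1 A lower bound for every strategy

**Theorem 3.1.** *For each $d\ge3$ there are constants $K_d$ and $c_d>0$ with the following property. For every $T\ge1$, every $\tau\in[1,\infty]$ and every strategy, some $K_d$-regular population has*
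$$\mathrm{Reg}_T\ge c_d\big(T^{-1/(d-1)}+(\tau T)^{-1/(d+1)}\big).$$

The regularity constant does not grow with $T$ or $\tau$. The theorem rests on the following family, in which superscripts identify the population.

**Proposition 3.2.** *For each $d\ge3$ there are $K_d,c,C>0$ such that, for all large $S$, there exist $K_d$-regular populations $P^0,P^1,\dots,P^N$ with $N\ge cS^{d-1}$, and disjoint Borel sets $A_1,\dots,A_N\subseteq\mathcal M$, satisfying for each $i\ge1$:*

1. *$\theta^i_{\rm BR}=\theta^0_{\rm BR}$ outside $A_i$;*
2. *$\|\theta^i_{\rm BR}-\theta^0_{\rm BR}\|\le C/S$ on $\mathcal M$;*
3. *$U^i\le U^i_{\max}-c/S$ outside $A_i$.*

The construction has three steps. First, a fraction of order $1/S$ of the population has label $1$ and features of size $S$. As $S$ grows, its contribution to the loss approaches a norm of $\theta$. Second, we shape this norm so that, in the limit, every action in an open patch of the unit sphere is optimal. Third, we add an oscillation to the feature density. It changes the gradient of the loss only in a cone of width $O(1/S)$, and it raises the payoff at one point of the patch by $\Omega(1/S)$.

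**Remark 3.3.** The obstruction does not depend on Gaussian training error. Suppose the decision-maker runs any algorithm that accesses the population through $\tau$ exact evaluations of $\nabla_\theta L$ per epoch, such as the gradient descent in [18]. Then $\mathrm{Reg}_T\ge c_d(\tau T)^{-1/(d-1)}$ on some $K_d$-regular population, even if the agents see every evaluation.

### 3.2 A matching strategy

The exponent involves $d-1$ because optima in the interior of $\mathcal M$ are easier to locate than optima on its boundary.

**Lemma 3.4.** *There is $C_K$ such that, for every $K$-regular population, $U$ is $C_K$-Lipschitz and every maximizer $\mu^*$ with $\|\mu^*\|<1$ satisfies*
$$U_{\max}-U(\mu)\le C_K\|\mu-\mu^*\|^2\qquad\text{for all }\mu\in\mathcal M.$$

It therefore suffices to search an $\epsilon$-net of the sphere and a $\sqrt\epsilon$-net of the ball. Refining the two nets in phases gives the following bound.

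**Theorem 3.5.** *For $d\ge3$, $K\ge1$, $T\ge1$ and $\tau\in[1,\infty]$, there is a strategy that satisfies, on every $K$-regular population,*
$$\mathrm{Reg}_T\le C_{d,K}\Big(T^{-1/(d-1)}+\Big(\frac{\log(2T)}{\tau T}\Big)^{1/(d+1)}\Big).$$

For $K\ge K_d$ and $\tau=\infty$, Theorems 3.1 and 3.5 match up to a constant factor.

## 4 Reaching the preferred order of play

Proposition 4.2 of [18] shows that $U_{\max}\ge\|\theta_{\rm SE}\|$, so the agents prefer to lead. The ratio can be arbitrarily large while the better actions stay hidden for exponentially long.

**Theorem 4.1.** *Let $d\ge3$, $\epsilon\in(0,1)$ and $1\le\tau<\infty$. For some $K\le(2^{1/\epsilon}d\log(2\tau))^{C}$, with $C$ an absolute constant, there are $2^{d-2}$ $K$-regular populations with the following properties.*

1. *Each is supported on $O(d+1/\epsilon)$ points with $\|x\|\le K$.*
2. *Each has $U_{\max}\ge2/5$ and $\|\theta_{\rm SE}\|\le\epsilon$.*
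3. *If one of them is drawn uniformly, then for every strategy and every $T$,*
$$\mathbb P\Big(\max_{t\le T}U(\mu_t)>\epsilon\Big)\le\frac{5T}{2^d}.$$

In the construction, the positive class contains about $1/\epsilon$ groups whose features have different scales. The agents earn a constant payoff only if they push the model to give many groups a moderate margin at once. The direction that achieves this is too expensive to push directly. One additional type links it to $d-2$ cheap coordinates, but the link operates only when all of those coordinates have the right signs.

## 5 Discussion

A reactive decision-maker makes the agents the leader, but the agents must still learn how to use that position. In logistic regression this can take exponentially long, however quickly the model is retrained. A polynomial-time version of the role reversal theorem thus needs further assumptions on the data, more information for the agents, or a local notion of equilibrium.

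The two lower bounds have different limitations. Theorem 3.1 allows exact feedback, but its populations have second moments that grow with $T$, and we do not track how its constants depend on $d$. Theorem 4.1 has polynomially bounded features for fixed $\epsilon$, but needs nonzero training error, which may be exponentially small. We do not know whether a constant gap can be hidden from exact feedback under polynomial conditioning. Neither result covers agents who can sample the decision-maker's training data.

## A Proofs

In Sections A.1–A.4, constants may depend on $d$ and on objects that have already been fixed. They never depend on $S$, $T$ or $\tau$.

### A.1 Norms that a population can generate

Call a norm $r$ *round* if it is smooth and $\nabla^2(r^2)\succ0$ away from the origin. We use the following standard consequences of convex duality. The dual norm $Z$ is round. The functions $r^2/2$ and $Z^2/2$ are conjugate, and their gradients are inverse diffeomorphisms of $\mathbb R^d\setminus\{0\}$. Moreover $\nabla Z(\nabla r(v))=v/r(v)$, and $\nabla^2Z(\theta)\succeq0$ has kernel $\mathbb R\theta$.

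Call a round norm *admissible* if its dual has the form
$$Z(\theta)=(\mathcal Cg)(\theta):=\int_{\mathcal S^{d-1}}|n^\top\theta|\,g(n)\,dn$$
with $g$ smooth, even and strictly positive. Invertible linear changes of variables preserve admissibility.

We need one published fact: *the cosine transform $\mathcal C$ is a continuous bijection of the space of even $C^\infty$ functions on the sphere onto itself* (see [9]). By the open mapping theorem, $\|g\|_\infty\le C\|\mathcal Cg\|_{C^j}$ for some $C$ and $j$ depending only on $d$.

Consider a family $f_\delta$ of even functions, homogeneous of a fixed degree and smooth off the origin. Call it *small at $v$* if, as $\delta\to0$:

- $f_\delta$ is supported on lines within angle $O(\delta)$ of $v$; and
- for every $j\ge0$, its derivatives of order $j$ are $O(\delta^{3-j})$ on the unit sphere.

**Lemma A.1.** *Let $r_0$ be a norm given by an inner product. Let $\eta_\delta$ have degree zero and be small at $v$. Then $r=r_0e^{\eta_\delta}$ is an admissible norm for all small $\delta$.*

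*Proof.* Change variables so that $r_0=\|\cdot\|$ and $v=e_d$. Write $f=r^2/2=\|\cdot\|^2/2+h$. By the chain rule $h$ is small at $e_d$, so $\nabla^2f=I+O(\delta)$. Hence $r$ is a round norm.

We claim that $h^*=(Z^2-\|\cdot\|^2)/2$ is also small at $e_d$. Off the support of $h$, the map $\nabla f$ is the identity, so $h^*=0$ there. Since $r=(1+O(\delta^3))\|\cdot\|$, we have $h^*=O(\delta^3)$ on the sphere. For any unit vector $v_0$, the map
$$z\mapsto\frac{\nabla f(v_0+\delta z)-v_0}{\delta}=z+\frac{\nabla h(v_0+\delta z)}\delta$$
differs from the identity by $O(\delta)$ in each $C^j$ norm on the unit ball. The same then holds for its inverse on the ball of radius $1/2$. That inverse is $z\mapsto z+\nabla h^*(v_0+\delta z)/\delta$, which gives the remaining derivative bounds.

It follows that $\zeta=Z-\|\cdot\|$ is small at $e_d$. Write $\theta=(\theta',\theta_d)$ and set
$$\tilde\zeta(\theta)=\delta^{-2}\zeta(\delta\theta',\theta_d).$$
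This function is supported where $\|\theta'\|\le C|\theta_d|$. There it equals $|\theta_d|\delta^{-2}\zeta(\delta\theta'/\theta_d,1)$, so each of its $C^j$ norms on the sphere is $O(\delta)$.

Let $\varphi$ be the standard Gaussian density. The cited fact and polar coordinates give $\tilde\zeta(\theta)=\int|x^\top\theta|\,\tilde g(x)\varphi(x)\,dx$, where $\tilde g$ is even, of degree zero, smooth off the origin, and $O(\delta)$. Since $\zeta(\theta)=\delta\tilde\zeta(\theta',\delta\theta_d)$, a change of variables yields
$$Z(\theta)=\int|x^\top\theta|\Big[\sqrt{\pi/2}\,\varphi(x)+(\tilde g\varphi)(x',x_d/\delta)\Big]dx.$$
For $\delta\le1$ we have $\varphi(x',x_d/\delta)\le\varphi(x)$, so the bracket is positive for small $\delta$. Integrating over the radius gives the required $g$. ∎

### A.2 A limiting game with many optimal actions

For $a\in\mathbb R^d$ and a round norm $r$ with dual $Z$, put $v=a-\mu$ and
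$$\bar L(\mu,\theta)=\phi(-v^\top\theta)+Z(\theta).$$
If $r(v)>2$, the minimizer is
$$\bar\theta(\mu)=\log(r(v)-1)\,\nabla\log r(v).$$
Indeed $v^\top\bar\theta=\log(r(v)-1)>0$, and so $\sigma(-v^\top\bar\theta)v=v/r(v)=\nabla Z(\bar\theta)$. The Hessian there is
$$H(\mu)=\sigma'(v^\top\bar\theta)\,vv^\top+\nabla^2Z(\bar\theta).$$
It is positive definite, and $H\bar\theta$ is a nonzero multiple of $v$. Write $\bar U(\mu)=\mu^\top\bar\theta(\mu)$.

**Lemma A.2.** *There exist $a$, an admissible norm $r$ with $r(a-\mu)>2$ on $\mathcal M$, and a unit vector $\mu_*$ such that:*

1. *$\mu_*$ is not parallel to $a$, and $\mu_*^\top(a-\mu_*)>0$;*
2. *every unit vector sufficiently close to $\mu_*$ maximizes $\bar U$ over $\mathcal M$.*

*Proof.* **An isolated maximum.** Choose a positive definite matrix $M$ and a vector $a_1$ that is not an eigenvector of $M$, with $a_1^\top Ma_1=9$. Set $a=Aa_1$ and $r_0(v)=\sqrt{v^\top Mv}/A$, and let $\bar U_0$ be the payoff for $r_0$. As $A\to\infty$, we have $r_0(a-\mu)\to3$ and
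$$A\,\bar U_0(\mu)\to\tfrac{\log2}{9}\,\mu^\top Ma_1\qquad\text{in }C^2(\mathcal M).$$
Fix $A$ large. Then $\bar U_0$ has a unique maximizer $\mu_*$, a unit vector close to $Ma_1/\|Ma_1\|$, and property 1 holds. The radial derivative at $\mu_*$ is positive, and the Hessian of the restriction to the sphere is negative definite there. Put $V=\bar U_0(\mu_*)$.

**The payoff on the sphere.** By property 1, $\mu\mapsto(a-\mu)/\|a-\mu\|$ is a diffeomorphism on a small neighborhood $W$ of $\mu_*$ in the sphere. A smooth function $\eta$ with compact support in $W$ thus determines an even function $\tilde\eta$ of degree zero, with $\tilde\eta(a-\mu)=\eta(\mu)$ on $W$ and $\tilde\eta=0$ on all other lines.

The vector field
$$X(\mu)=\frac{a-\mu}{\mu^\top(a-\mu)}-\mu$$
is tangent to the sphere and nonzero at $\mu_*$. Homogeneity gives $X\eta=\mu^\top\nabla\tilde\eta(a-\mu)$. Shrinking $W$, choose coordinates $\xi\in\mathbb R^{d-1}$ in which $W$ is a ball centered at $\mu_*=0$ and $X=\partial_1$.

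For $r=r_0e^{\tilde\eta}$ with $|\eta|$ small, the payoff on $W$ satisfies
$$\bar U-V=\Gamma(\xi,\eta)\,\big[\partial_1\eta-D(\xi,\eta)\big],\tag{1}$$
where
$$\Gamma(\xi,\eta)=\log\big(r_0(a-\mu)e^\eta-1\big)>0,\qquad D(\xi,\eta)=\frac V{\Gamma(\xi,\eta)}-\mu^\top\nabla\log r_0(a-\mu).$$
The function $D$ is smooth. Let $C_1$ be a local Lipschitz constant of $D$ in $\eta$. Taking $\eta=0$ in (1) shows that $c\|\xi\|^2\le D(\xi,0)\le C\|\xi\|^2$.

**Flattening the maximum.** Let $\eta^\circ$ be the smooth local solution of the ordinary differential equation
$$\partial_1\eta^\circ=D(\xi,\eta^\circ),\qquad \eta^\circ=0\text{ on }\{\xi_1=0\}.$$
Grönwall's inequality gives $\eta^\circ=O(\|\xi\|^3)$. After shrinking $W$ again, we therefore have $D(\xi,\eta^\circ)\ge C_1|\eta^\circ|$. In particular $\xi_1\eta^\circ\ge0$.

Let $\chi$ be a smooth nonincreasing function of $\|\xi\|/\delta$ that equals $1$ for $\|\xi\|\le\delta$ and $0$ for $\|\xi\|\ge2\delta$. Put $\eta_\delta=\chi\eta^\circ$. Since $\eta^\circ\partial_1\chi\le0$,
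$$\partial_1\eta_\delta\le\chi D(\xi,\eta^\circ)\le D(\xi,\eta^\circ)-C_1(1-\chi)|\eta^\circ|\le D(\xi,\eta_\delta).$$
Equality holds throughout when $\|\xi\|<\delta$. By (1), the payoff for $r=r_0e^{\tilde\eta_\delta}$ is at most $V$ on $W$ and equals $V$ near $\mu_*$.

**The rest of the ball.** Since $\eta^\circ$ is smooth and $O(\|\xi\|^3)$, the family $\tilde\eta_\delta$ is small at $a-\mu_*$. Hence $r$ is admissible for small $\delta$ by Lemma A.1. Also $\bar U\to\bar U_0$ in $C^1(\mathcal M)$ as $\delta\to0$.

We may choose $W$ and $t_0<1$, independently of $\delta$, so that the radial derivative of $\bar U_0$ is bounded below by a positive constant on
$$\mathcal O=\{t\mu:\mu\in W,\ t_0<t\le1\}.$$
By compactness, $\bar U_0\le V-c$ on $\mathcal M\setminus\mathcal O$. For small $\delta$, the function $\bar U$ therefore increases radially on $\mathcal O$ and is below $V$ elsewhere. Thus $\bar U\le V$ on $\mathcal M$. ∎

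### A.3 Proof of Proposition 3.2

Fix $a$, $r$, $Z$ and $\mu_*$ from Lemma A.2, and let $V=\max_{\mathcal M}\bar U$. Fix $\rho>0$ such that $(a-\mu)^\top\theta\ge c>0$ whenever $\mu\in\mathcal M$ and $\|\theta-\bar\theta(\mu)\|\le\rho$. Let $\mathcal K$ be the set of all such $\theta$. It is compact and excludes the origin.

**The populations.** Fix a radial Schwartz probability density $q$ whose Fourier transform $\hat q(\xi)=\int\cos(\xi^\top x)q(x)\,dx$ is nonnegative and supported in the ball of radius $1/2$. The normalized square of the Fourier transform of a nonnegative radial bump of radius $1/4$ has these properties.

By admissibility and polar coordinates, there is a positive even function $g$ of degree zero, smooth off the origin, such that $p^0=gq$ satisfies
$$Z(\theta)=\int(-x^\top\theta)_+\,p^0(x)\,dx.$$
For $u\in\mathcal K$ and $0<\gamma\le\min\{1,\frac12\min g\}$, define
$$p^u(x)=p^0(x)+\gamma\,q(x)\cos(Su^\top x).$$
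Then $cq\le p^u\le Cq$. Until we fix $\gamma$, all constants are independent of it. For large $S$ we have $\hat q(Su)=0$, so all the $p^u$ have the same total mass $m$ as $p^0$.

For $u\in\mathcal K\cup\{0\}$, define $P^u$ as follows.

- With probability $1/2$, $(x,y)=(-a,0)$.
- With probability $m/(2S)$, $y=1$ and $x/S$ has density $p^u/m$.
- Otherwise, $(x,y)=(0,1)$.

Up to an additive constant,
$$2L^u(\mu,\theta)=\phi(-v^\top\theta)+G(\theta)+\gamma\,b^u(\theta),$$
where $b^0=0$ and
$$G(\theta)=\frac1S\int\phi(-Sx^\top\theta)\,p^0(x)\,dx,\qquad b^u(\theta)=\frac1S\int\phi(-Sx^\top\theta)\,q(x)\cos(Su^\top x)\,dx.$$

**Approximation of the norm.** Let $\hat\theta=\theta/\|\theta\|$ and $k(t)=\sigma(-t)-\mathbf 1\{t<0\}$. Then
$$\nabla G(\theta)-\nabla Z(\theta)=-\int_{\mathbb R}k(S\|\theta\|t)\Big(\int_{x^\top\hat\theta=t}x\,p^0(x)\,dx\Big)dt.$$
The inner integral is Lipschitz in $t$, uniformly in $\hat\theta$, because $xg(x)$ is Lipschitz and $q$ is Schwartz. The function $k$ is odd away from zero, and $|k(t)|\le e^{-|t|}$. Subtracting the value of the inner integral at $t=0$ gives
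$$\nabla G=\nabla Z+O(S^{-2})\quad\text{on }\mathcal K.\tag2$$

**Curvature.** By rotational symmetry,
$$Q(\theta):=\int S\sigma'(Sx^\top\theta)\,xx^\top q(x)\,dx=\lambda_1\hat\theta\hat\theta^\top+\lambda_2(I-\hat\theta\hat\theta^\top).$$
Here $\lambda_i=\int S\sigma'(S\|\theta\|t)\,m_i(t)\,dt$, where $m_i(t)=\int_{x_1=t}x_i^2q(x)\,dx$. Both $m_i$ are bounded and continuous, and $m_2(0)>0$. So $\|Q(\theta)\|\le C/\|\theta\|$ for all $\theta\ne0$, and $\lambda_2\ge c$ on $\mathcal K$ for large $S$. The bounds on the densities give
$$cQ\preceq\nabla^2(G+\gamma b^u)\preceq CQ,\qquad -Q\preceq\nabla^2b^u\preceq Q.\tag3$$

Since also $\mathbb E\|x\|\le C$, condition (R1) holds with a constant independent of $S$. The term $\phi(-v^\top\theta)$ adds the Hessian $\sigma'(v^\top\theta)vv^\top$, and $v^\top\theta\ge c$ when $\|\theta-\bar\theta(\mu)\|\le\rho$. Hence $L^u(\mu,\cdot)$ is $c$-strongly convex on that ball.

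**The hidden perturbation.** We use the classical integral
$$\sigma(t)=\frac12+\frac12\int_{\mathbb R}\frac{\sin\omega t}{\sinh\pi\omega}\,d\omega.$$
Insert it into $\nabla b^u(\theta)=-\int\sigma(-Sx^\top\theta)\,x\,q(x)\cos(Su^\top x)\,dx$. The constant term integrates to zero by symmetry, and Fubini's theorem applies because $|\sin\omega t|\le|\omega t|$. Expand the product of sine and cosine, and use $\nabla\hat q(\xi)=-\int x\sin(\xi^\top x)q(x)\,dx$. The two resulting terms agree under $\omega\mapsto-\omega$, so
$$\nabla b^u(\theta)=-\frac12\int_{\mathbb R}\frac{\nabla\hat q\big(S(\omega\theta-u)\big)}{\sinh\pi\omega}\,d\omega.\tag4$$

Formula (4) has three consequences. First,
$$\nabla b^u=0\quad\text{outside the cone }\ \mathcal D_u=\{\theta:\operatorname{dist}(u,\mathbb R\theta)<1/S\}.\tag5$$
Second, for $\theta,u\in\mathcal K$ the integrand is supported on an interval of length $O(1/S)$ that is bounded away from zero. Thus $\|\nabla b^u(\theta)\|\le C/S$. Third, if $u=\theta-z/S$ for a fixed vector $z$, the substitution $\omega=1+\lambda/S$ gives
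$$\nabla b^u(\theta)=-\frac1{2S\sinh\pi}\int_{\mathbb R}\nabla\hat q(\lambda\theta+z)\,d\lambda+O(S^{-2}).\tag6$$

**Best responses.** By (2), the gradient of $L^u(\mu,\cdot)$ at $\bar\theta(\mu)$ is $O(\gamma/S+S^{-2})$. For $u=0$ it is $O(S^{-2})$. Convexity and local strong convexity give unique best responses with
$$\theta^u_{\rm BR}=\bar\theta+O(\gamma/S+S^{-2}),\qquad\theta^0_{\rm BR}=\bar\theta+O(S^{-2}).\tag7$$
This proves (R2) and property 2 of the proposition.

Let $\Delta=\theta^u_{\rm BR}(\mu)-\bar\theta(\mu)$. Expanding the first-order condition with (2) and (3) gives
$$0=H\Delta+\gamma\nabla b^u(\bar\theta)+O\big(\|\Delta\|^2+\gamma\|\Delta\|+S^{-2}\big).$$
Take $u=u(\mu):=\bar\theta(\mu)-z/S$, which lies in $\mathcal K$ for large $S$. By (6) and (7),
$$U^{u(\mu)}(\mu)=\bar U(\mu)+\frac{\gamma\,\mathcal I(\mu)}{2S\sinh\pi}+O(\gamma^2/S+S^{-2}),\tag8$$
where
$$\mathcal I(\mu)=\int_{\mathbb R}\mu^\top H(\mu)^{-1}\nabla\hat q\big(\lambda\bar\theta(\mu)+z\big)\,d\lambda.$$

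We now choose $z$. Let $h=H(\mu_*)^{-1}\mu_*$. Since $H(\mu_*)\bar\theta(\mu_*)$ is parallel to $a-\mu_*$ and $\mu_*$ is not, $h$ is not parallel to $\bar\theta(\mu_*)$. The function
$$t\mapsto\int\hat q\big(\lambda\bar\theta(\mu_*)+th\big)\,d\lambda$$
therefore vanishes for large $|t|$. It is positive at $0$, so its derivative is positive at some $t$. With $z=th$ we get $\mathcal I(\mu_*)>0$.

By continuity and Lemma A.2, there is a neighborhood $W'$ of $\mu_*$ in the sphere on which $\mathcal I\ge c$ and $\bar U=V$. Fix $\gamma$ small enough. For large $S$, (7) and (8) then give
$$U^{u(\mu)}_{\max}\ge V+c/S\quad(\mu\in W'),\qquad U^0_{\max}\le V+O(S^{-2}).\tag9$$

**Packing.** The vector $\bar\theta(\mu)$ is a positive multiple of $\nabla(r^2/2)(a-\mu)$. Hence $\mu\mapsto\bar\theta(\mu)/\|\bar\theta(\mu)\|$ is a local diffeomorphism of the sphere at $\mu_*$.

The cone $\mathcal D_{u(\mu)}$ lies within angle $O(1/S)$ of the line through $\bar\theta(\mu)$. We can therefore choose $N\ge cS^{d-1}$ points of $W'$ whose vectors $u_i$ have disjoint cones. Set $P^i=P^{u_i}$ and
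$$A_i=\{\mu\in\mathcal M:\theta^0_{\rm BR}(\mu)\in\mathcal D_{u_i}\}.$$
For $\mu\notin A_i$, (5) shows that $\theta^0_{\rm BR}(\mu)$ also satisfies the first-order condition under $P^i$. This is property 1. Property 3 follows from property 1 and (9). ∎

### A.4 Proof of Theorem 3.1 and Remark 3.3

Let $T_i$ count the epochs with $\mu_t\in A_i$. The sets are disjoint, so some $i$ has $\mathbb E^0T_i\le T/N$. Let $\mathrm{TV}$ be the total variation distance between the transcripts under $P^0$ and $P^i$.

By property 1, the two runs can be coupled to agree until $A_i$ is first played. Hence $\mathrm{TV}\le T/N$. For finite $\tau$, properties 1 and 2 and the chain rule also bound the Kullback–Leibler divergence by $C\tau S^{-2}\,\mathbb E^0T_i$. With Pinsker's inequality,
$$\mathrm{TV}\le C\min\Big\{TS^{-(d-1)},\ \sqrt{\tau TS^{-(d+1)}}\Big\}.$$
Take $S=C'\min\{T^{1/(d-1)},(\tau T)^{1/(d+1)}\}$ with $C'$ large. Then $\mathrm{TV}\le1/4$ and $N\ge4$, so $\mathbb E^iT_i\le T/2$. Property 3 gives $\mathrm{Reg}_T\ge c/(2S)$ under $P^i$, which proves the theorem.

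For the remark, run the interaction under $P^0$. At most $(\tau+1)T$ of the cones $\mathcal D_{u_i}$ contain an evaluation point or one of the points $\theta^0_{\rm BR}(\mu_t)$. If $S=C'(\tau T)^{1/(d-1)}$, some cone is missed with probability at least $1/2$. On that event, (5) shows that the run under $P^i$ is identical, and it never plays in $A_i$. Property 3 again applies. ∎

### A.5 Proof of Lemma 3.4

The Lipschitz bound follows from Section 2.1. If $\mathbb P(y=0)=0$, then $U$ is a nonzero linear function and has no interior maximizer. We may therefore assume $F_s>0$.

Write $w=(\theta,s)$ and $F(w)=\mathbb E\,\phi(z^\top w)$, where $z=(-x,0)$ if $y=1$ and $z=(x,1)$ if $y=0$. Define
$$\Phi(w)=w^\top\nabla F(w)=\mathbb E\big[(z^\top w)\,\sigma(z^\top w)\big].$$
Since $|(t\sigma(t))''|\le C\sigma'(t/2)$, the function $\Phi$ is $C^2$ and $\|\nabla^2\Phi(w)\|\le C\|\nabla^2F(w/2)\|$. By (R1), this is bounded in terms of $K$ when $\|\theta\|\ge1/(2K)$.

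The first-order condition shows that $w(\mu)=(\theta_{\rm BR}(\mu),U(\mu))$ is a zero of $\Phi$. Conversely, at any zero $w=(\theta,s)$, the vector $\mu=-F_\theta(w)/F_s(w)$ satisfies $\mu^\top\theta=s$ and $\nabla_\theta L(\mu,\theta)=0$. This vector is continuous in $w$ and equals $\mu^*$ at $w^*=w(\mu^*)$. Since $\mu^*$ is interior, $w^*$ is a local maximizer of $s$ on $\{\Phi=0\}$.

With $\theta^*=\theta_{\rm BR}(\mu^*)$, condition (R2) gives
$$w^{*\top}\nabla\Phi(w^*)=\theta^{*\top}\nabla^2_\theta L(\mu^*,\theta^*)\,\theta^*\ge K^{-3}.$$
The Lagrange condition thus yields $\nabla\Phi(w^*)=(0,\lambda)$. Since $|U_{\max}|\le K$, we have $|\lambda|\ge K^{-4}$.

If $\|w(\mu)-w^*\|\le1/(2K)$, Taylor's theorem gives
$$|\lambda|\,\big(U_{\max}-U(\mu)\big)\le C_K\|w(\mu)-w^*\|^2.$$
The claim follows because $w(\cdot)$ is Lipschitz. In the other case, $\|\mu-\mu^*\|$ is bounded below in terms of $K$, and the claim follows from $|U|\le K$. ∎

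### A.6 Proof of Theorem 3.5

Let $\epsilon_k=2^{-k}$, $\rho^1_k=\epsilon_k$ and $\rho^2_k=\sqrt{\epsilon_k}$. Let $\mathcal N^1_k$ be a $\rho_k^1$-net of the unit sphere of size $O(\epsilon_k^{-(d-1)})$. Let $\mathcal N^2_k$ be a $\rho^2_k$-net of $\mathcal M$ of size $O(\epsilon_k^{-d/2})$. Put
$$\epsilon=\max\Big\{T^{-1/(d-1)},\big(\log(2T)/(\tau T)\big)^{1/(d+1)}\Big\}.$$

Initially all points of $\mathcal N_0^1$ and $\mathcal N_0^2$ are active. In phase $k\ge0$, the agents proceed as follows.

1. Play each active point $n_k=\max\{1,\lceil8\log(2T)/(\tau\epsilon_k^2)\rceil\}$ times, and average the observed values $\mu_t^\top\theta_t$.
2. Keep the points whose average is within $(C_K+2)\epsilon_k$ of the best average in this phase.
3. For $i=1,2$, activate the points of $\mathcal N^i_{k+1}$ that lie within $2\rho^i_k$ of a kept point of $\mathcal N^i_k$.

After the first phase with $\epsilon_k\le\epsilon$, they play a kept point until the horizon.

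At most $T$ averages are formed. By a Gaussian tail bound, with probability at least $1-1/T$ each is within its $\epsilon_k$ of its mean. The complementary event contributes $O(1)$ to the cumulative regret, so assume that all averages are accurate.

Fix a maximizer $\mu^*$. Take $i=1$ if it lies on the sphere and $i=2$ otherwise. By Lemma 3.4, its nearest point in $\mathcal N^i_k$ has gap $U_{\max}-U\le C_K\epsilon_k$. By induction this point is active and kept in every phase. Hence every point kept in phase $k$ has gap $O(\epsilon_k)$. By the Lipschitz bound, every active point of $\mathcal N^j_k$ then has gap $O(\rho^j_k)$, for $j=1,2$.

Since $d\ge3$, the cumulative regret in phase $k$ is
$$O\big(n_k(\epsilon_k^{-(d-2)}+\epsilon_k^{-(d-1)/2})\big)=O\big(n_k\epsilon_k^{-(d-2)}\big).$$
Summing over phases and adding the remaining epochs gives
$$T\cdot\mathrm{Reg}_T=O\Big(\epsilon^{-(d-2)}+\frac{\log(2T)}\tau\,\epsilon^{-d}+\epsilon T\Big)=O(\epsilon T).\qquad∎$$

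### A.7 Proof of Theorem 4.1

In this section, subscripts on $\theta$ denote coordinates. Set
$$m=d-2,\qquad n=\lceil11/\epsilon\rceil,\qquad\kappa=100\,d\,2^n,\qquad\delta=\frac{2^{-d}}{n\kappa\sqrt\tau},\qquad\Lambda=2\kappa^3\log(\kappa^8/\delta).$$
We work with budget $B=\kappa$ and rescale at the end.

**The populations.** Define the linear forms
$$\beta=\kappa^2\theta_2,\qquad\alpha=\theta_1-\beta,\qquad t_j=2^j\alpha+\beta\quad(1\le j\le n).$$
Let $\mathcal W$ consist of the form $\beta$ and the forms $\theta_1\pm\theta_i$ for $3\le i\le d$. For $u=(u_3,\dots,u_d)\in\{\pm1\}^m$, let
$$\ell_u=(m-\tfrac12)\theta_1+\tfrac14\beta-\sum_{i\ge3}u_i\theta_i.$$
Put $\lambda=\frac{\sigma(-1)}n\sum_j(2^j-1)\le2^n$, and define
$$\Omega=\frac1d\sum_{i=1}^d\ \sum_{c\in\{\pm\kappa^{-1},\pm\kappa^{-2}\}}\phi(c\theta_i),$$
$$G^0=\frac1n\sum_{j=1}^n\phi(-t_j)+\frac1\kappa\sum_{\ell\in\mathcal W}\phi(-\kappa^3\ell)+\Omega,\qquad G^u=G^0+\frac{8\lambda}\Lambda\,\phi(-\Lambda\ell_u).$$

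Each summand has the form $w\,\phi(-x^\top\theta)$ and defines a type $(x,1)$ of weight $w$. Add the type $(0,0)$ with weight $1$. The total weight is at most $7$, and normalizing gives populations $P^0$ and $P^u$. In each, the loss is proportional to
$$J(\mu,\theta)=\phi(\mu^\top\theta)+G(\theta).$$

We have $J(\mu,0)<5$ and $\Omega\ge\|\theta\|_1/(d\kappa)$. So best responses exist and lie in the ball $\|\theta\|\le\kappa^2$. The same holds for the minimizer of $\phi(\kappa\|\theta\|)+G(\theta)$. On this ball $\nabla^2\Omega\succeq\kappa^{-5}I$, so all these minimizers are unique. Also $|\partial_i\Omega|\le2/(d\kappa)$ everywhere.

**Every best response makes the forms in $\mathcal W$ positive.** The direction $(1,\kappa^{-2},0,\dots,0)$ raises each $t_j$ and each $\ell\in\mathcal W$ by $1$, and it also raises $\ell_u$. In any of the populations, the first-order condition in this direction gives $\kappa^2\sigma(-\kappa^3\ell)\le2\kappa$ for each $\ell\in\mathcal W$. Since $2/\kappa<\sigma(-1)$, every best response satisfies
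$$\beta\ge\kappa^{-3},\qquad\theta_1\ge|\theta_i|+\kappa^{-3}\quad(i\ge3).\tag{10}$$

**The payoff under $P^0$ is small.** Let $\psi(t)=t\sigma(-t)$. We use three elementary facts: $\psi(t)+\psi(-t)\le0$; the positive part $\psi_+$ is $1$-Lipschitz; and
$$\psi(t)\le\min\{t,\ 1/t,\ \sqrt{\sigma(-t)}\}\qquad(t>0).$$
Let $\theta=\theta^0_{\rm BR}(\mu)$ and $s=\mu^\top\theta$. Pairing the first-order condition with $\theta$ gives
$$s\sigma(s)=-\theta^\top\nabla G^0(\theta)\le\frac1n\sum_j\psi(t_j)+\frac{2d}\kappa.\tag{11}$$

The direction $(0,\kappa^{-2},0,\dots,0)$ raises $\beta$ by $1$ and lowers $t_j$ by $2^j-1\ge1$. The first-order condition in this direction gives
$$\frac1n\sum_j\sigma(-t_j)\le\kappa^2\sigma(-\kappa^3\beta)+\frac2\kappa.$$
If $\beta\ge1/\kappa$, the right side is at most $3/\kappa$. Jensen's inequality then gives $\frac1n\sum_j\psi(t_j)\le\sqrt{3/\kappa}$. Otherwise $0<\beta<1/\kappa$, and summing two geometric series gives
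$$\frac1n\sum_j\psi(t_j)\le\frac1n\sum_j\psi_+(2^j\alpha)+\frac1\kappa\le\frac4n+\frac1\kappa.$$
In both cases (11) yields $s\sigma(s)\le5/n$. Hence
$$U^0(\mu)\le10/n\qquad\text{for every }\mu.\tag{12}$$

**The extra type is hidden.** Let $A_u$ be the set of $\mu$ for which $\theta=\theta^0_{\rm BR}(\mu)$ has $u_i\theta_i>0$ for all $i\ge3$. These $2^m$ sets are disjoint.

If $\mu\notin A_u$, then (10) gives $\sum_{i\ge3}u_i\theta_i\le(m-1)\theta_1$, and so $\ell_u(\theta)\ge\kappa^{-3}/2$. We have $8\lambda\le\kappa$ and $\|\nabla\ell_u\|\le\kappa^2$. Therefore
$$\|\nabla(G^u-G^0)(\theta)\|\le\kappa^3e^{-\Lambda/(2\kappa^3)}=\kappa^{-5}\delta.\tag{13}$$
Strong convexity and (12) now give, for $\mu\notin A_u$,
$$\|\theta^u_{\rm BR}(\mu)-\theta^0_{\rm BR}(\mu)\|\le\delta,\qquad U^u(\mu)\le10/n+\kappa\delta\le\epsilon.\tag{14}$$

**The agents' equilibrium under $P^u$.** Consider the model
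$$\theta^*=\big(1,\ \kappa^{-2},\ (1-\tfrac1{4m})u\big).$$
At this point $t_j=1$ for all $j$, $\ell_u=0$, and $\ell\ge1/(4m)$ for all $\ell\in\mathcal W$.

The derivative of $\frac1n\sum_j\phi(-t_j)$ in $\theta_2$ is $\kappa^2\lambda$. That of the extra term is $-\kappa^2\lambda$, so the two cancel. The remaining coordinates of these two gradients have total norm at most $8d2^n$. The terms indexed by $\mathcal W$ contribute at most $2d\kappa^4e^{-\kappa^3/(4m)}\le1$, and $\Omega$ contributes at most $1$. Hence $\|\nabla G^u(\theta^*)\|\le\kappa/2$. Moreover,
$$-\theta^{*\top}\nabla G^u(\theta^*)\ge\psi(1)-2/\kappa\ge1/4.$$

Let $s>0$ solve $s\sigma(s)=-\theta^{*\top}\nabla G^u(\theta^*)$. Since $\frac25\sigma(\frac25)<\frac14$, we have $s\ge2/5$. The action $\mu^*=-\nabla G^u(\theta^*)/\sigma(s)$ satisfies $\|\mu^*\|\le\kappa$, $\mu^{*\top}\theta^*=s$ and $\nabla_\theta J^u(\mu^*,\theta^*)=0$. Thus $U^u_{\max}\ge2/5$.

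**The decision-maker's equilibrium.** The model $\theta^0_{\rm SE}$ minimizes $\phi(\kappa\|\theta\|)+G^0(\theta)$. Its subgradient condition supplies a feasible $\mu^\circ$ with
$$\theta^0_{\rm SE}=\theta^0_{\rm BR}(\mu^\circ),\qquad\kappa\|\theta^0_{\rm SE}\|=U^0(\mu^\circ).$$
By symmetry and uniqueness, coordinates $3,\dots,d$ of $\theta^0_{\rm SE}$ vanish. So $\mu^\circ$ lies in no $A_u$, and (13) applies at $\theta^0_{\rm SE}$. Strong convexity gives $\|\theta^u_{\rm SE}-\theta^0_{\rm SE}\|\le\delta$. The agents' payoff at this equilibrium is therefore
$$\kappa\|\theta^u_{\rm SE}\|\le10/n+\kappa\delta\le\epsilon.$$

**The lower bound.** Let $E_u$ be the event that the agents play in $A_u$ within $T$ epochs. Disjointness gives $\sum_u\mathbb P^0(E_u)\le T$.

Consider an auxiliary environment whose mean response is $\theta^u_{\rm BR}$ outside $A_u$ and $\theta^0_{\rm BR}$ inside it. It gives $E_u$ the same probability as $P^u$ does. By (14), the Kullback–Leibler divergence between its transcript and that of $P^0$ is at most $T\tau\delta^2/2$. Pinsker's inequality gives
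$$2^{-m}\sum_u\mathbb P^u(E_u)\le T2^{-m}+\tfrac12\delta\sqrt{T\tau}\le5T2^{-d}.$$
Outside $E_u$, every action played has payoff at most $\epsilon$ by (14). This proves part 3.

**Regularity.** There are $O(d+n)$ types, all of norm at most $\kappa^2\Lambda$. Now rescale to budget $1$, which leaves all payoffs unchanged. By (10), best responses then have norm in $[\kappa^{-2},\kappa^3]$. The Hessian of $L$ at a best response is at least $\kappa^{-7}I/7$, and $\|\nabla^2F\|\le1+\max\|x\|^2$. All the populations are therefore $K$-regular, with features bounded by $K$, for
$$K=(\kappa\Lambda)^{O(1)}=\big(2^{1/\epsilon}d\log(2\tau)\big)^{O(1)}.\qquad∎$$
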